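\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Variable-length codes for Gaussian channels with memory and feedback: exact reliability under an almost-sure power constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burnashev showed that on a discrete memoryless channel the best error exponent of variable-length feedback codes falls linearly with the rate. We solve the corresponding problem for additive stationary Gaussian noise with any spectral density $S$ such that $\int\log S>-\infty$, when feedback is noiseless and every transmitted codeword has power at most $P$ over its own duration. The minimum expected length is determined to within a factor $1+o(1)$ as the error probability $P_e$ vanishes, uniformly in the number of messages. The answer involves only the feedback capacity $C(\cdot)$ and the least eigenvalue of a multi-step prediction-error covariance. We evaluate it at rates $0<R<C(P)$ and expected length $N$. If $S_{\min}=\operatorname{ess\,inf}S$ is positive, the reliability function is $2(P-C^{-1}(R))/S_{\min}$. If $S$ has finitely many power-law zeros, of highest order $2d$, and is bounded away from zero elsewhere, then $-\log P_e$ grows like $N^{1+2d}$, and we find the coefficient. For every spectrum in the class $\log\log(1/P_e)=o(\sqrt N)$, and the power $1/2$ cannot be lowered.
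\end{abstract}

\section{Introduction}
\label{sec:intro}

How quickly the error probability can fall when feedback is available depends on whether the channel has memory, on whether the decoding time may be random, and, for Gaussian channels, on how power is constrained. Matching upper and lower bounds are known for only some of these combinations.

For discrete memoryless channels and variable-length codes, Burnashev~\cite{Bu76} proved that the reliability function is $C_1(1-R/C)$, where $C_1$ is the largest divergence between two output distributions. Yamamoto and Itoh~\cite{YaIt79}, building on Schalkwijk and Barron~\cite{ScBa71}, attained it by alternating a data phase with a confirmation phase. Berlin et al.~\cite{BNRT09} gave a converse with the same two phases. Nakibo\u{g}lu and Gallager~\cite{NaGa08} added a constraint on expected cost and covered white Gaussian noise with bounded input amplitude. If only the expected power of a Gaussian channel is limited, the exponent is infinite~\cite{ScKa66,GaNa10}, because very large signals may be sent on rare occasions. A constraint that holds for every noise realization removes this effect. For white noise such constraints were studied by Pinsker~\cite{Pi68} with fixed length, and in~\cite{PaDe19} with variable length at zero rate.

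For channels with memory, Como, Y\"uksel and Tatikonda~\cite{CoYuTa09} extended Burnashev's formula to finite-state channels whose state is seen by both terminals. Anastasopoulos and Wu~\cite{AnWu17a} considered unifilar channels, whose state only the transmitter can track. They derived a straight-line upper bound from a multi-step drift analysis, and conjectured a lower bound of the same form in~\cite{AnWu17b}. Upper bounds for more general state processes appear in~\cite{HeAnPr22}. For colored Gaussian noise, the feedback capacity was characterized by Cover and Pombra~\cite{CoPo89} and by Kim~\cite{Ki06,Ki10}; see~\cite{FaSa26,SuXuHa26} for recent progress. We know of no published determination of a finite variable-length reliability function for any non-white Gaussian noise.

This paper treats every stationary Gaussian noise that has a spectral density with integrable logarithm, under an almost-sure power constraint. The information pattern is that of~\cite{AnWu17a}: the noise history and the energy already spent are known to the transmitter and hidden from the receiver. Here, however, this state is unbounded and need not be finite-dimensional. We show that, as $L\to\infty$, the least expected time needed to send $K$ nats with error probability $e^{-L}$ is asymptotic to the least $n+m$ for which
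\begin{equation}\label{eq:balance}
n\,C^{-1}(K/n)+\tfrac12 L\,\lambda_{n,m}\le P(n+m).
\end{equation}
Here $\lambda_{n,m}$ is the least eigenvalue of the error covariance in predicting $m$ noise samples from the preceding $n$. The first term is the energy needed for the data, and the second is the energy needed to confirm them.

Two consequences distinguish this law from Burnashev's. First, energy can be saved for the confirmation, so the reliability function is concave and can lie strictly above the straight line joining its endpoints. Second, memory can change the order of decay. For the differenced white noise $Z_t=\xi_t-\xi_{t-1}$, the optimal error probability is $\exp(-\Theta(N^3))$ at every positive rate below capacity, whereas fixed-length codes cannot do better than $\exp(-O(N))$.

The two-phase architecture is taken from~\cite{ScBa71,YaIt79,BNRT09}, and the use of many-step drifts to capture memory from~\cite{AnWu17a}. Bounds on expected drift are not suited to the present problem, since the divergence collected in $m$ steps can grow faster than $m$ and its mean can be dominated by rare long transmissions. Our converse therefore works along typical paths. It shows that a message cannot become plausible without spending the data energy, and it then pairs the true message with a competitor that has also spent that energy. For achievability, the new ingredient is a data code that protects the confirmation signal from the channel's memory for \emph{every} noise realization.

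Section~\ref{sec:model} gives the model. Section~\ref{sec:main} determines the optimal expected length, and Section~\ref{sec:eval} evaluates the resulting error exponents. Section~\ref{sec:example} works out moving-average noise, and Section~\ref{sec:conclusions} concludes. Proofs are in the appendices.

\section{Channel model and preliminaries}
\label{sec:model}

Logarithms are natural, and $\oint f$ stands for $\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. The channel is
\begin{equation}
Y_t=X_t+Z_t,\qquad t\ge1,
\end{equation}
where $Z$ is a real, centered, stationary Gaussian process. We assume throughout that its spectral measure has a density $S$ with $\oint\log S>-\infty$. Then $S(\omega)=|h(e^{i\omega})|^2$ for an outer function $h(z)=\sum_{k\ge0}h_kz^k$ with $h_0>0$, whose coefficients are those of the Wold representation of $Z$. We write $\sigma^2=\oint S=\sum_kh_k^2$ and $S_{\min}=\operatorname{ess\,inf}S$, and we denote the covariance matrix of $Z^n$ by $\Gamma_n$.

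The message $W$ is uniform on $\{1,\dots,M\}$, where $M\ge2$, and $K=\log M$. The terminals may share a random variable $V$, with $W,V,Z$ independent. A code consists of encoders $X_t=e_t(W,Y^{t-1},V)$, an almost surely finite stopping time $T$ of the filtration $\cF_t=\sigma(V,Y^t)$, and an $\cF_T$-measurable estimate $\hat W$. Its error probability is $P_e=\PP(\hat W\ne W)$. We fix $P>0$ and require every code to satisfy
\begin{equation}\label{eq:power}
\sum_{t=1}^{T}X_t^2\le PT\qquad\text{a.s.}
\end{equation}
There is no amplitude constraint. Let $T^*(M,L)$ be the infimum of $\EE[T]$ over codes with $M$ messages and $P_e\le e^{-L}$.

We use two known expressions for the feedback capacity $C(p)$ at power $p$:
\begin{align}
C(p)&=\lim_{n\to\infty}\ \max_{\Phi,B}\ \frac1{2n}\log\frac{\det(\Phi+(I+B)\Gamma_n(I+B)^\top)}{\det\Gamma_n}\label{eq:CP}\\
&=\sup_{f,\beta}\ \frac12\oint\log\big(f+|1+\beta|^2\big).\label{eq:Kim}
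\end{align}
In~\eqref{eq:CP}, from~\cite{CoPo89}, $\Phi\succeq0$, the matrix $B$ is strictly lower triangular, and $\tr(\Phi+B\Gamma_nB^\top)\le np$. In~\eqref{eq:Kim}, which is Theorem~IV.1 in the arXiv version of~\cite{Ki10}, the function $f\ge0$ is even, $\beta$ is a real polynomial in $e^{i\omega}$ without constant term, and $\oint(f+|\beta|^2)S\le p$. We do not use the further assertion that $f$ may be taken to be zero, whose original proof was questioned in~\cite{DeOs24}.

The function $C$ is concave, since the maximization in~\eqref{eq:CP} can be written as a convex program~\cite{VaBoWu98}. It lies between the water-filling capacity and twice that capacity~\cite{CoPo89}. Hence it is a continuous increasing bijection of $[0,\infty)$ with logarithmic growth. Put
\begin{equation}
\cC(t,e)=t\,C(e/t),\qquad \cC(0,e)=0.
\end{equation}
On $[0,\infty)^2$ this function is continuous, homogeneous and concave. It is therefore superadditive, and nondecreasing in each argument.

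Let $G_1,G_2,\dots$ be the i.i.d.\ standard normal variables obtained by orthonormalizing $Z_1,Z_2,\dots$. Thus $Z=AG$, where $A$ is lower triangular with positive diagonal. We use the same letter for finite sections of $A$, and set $A_{tj}=0$ for $j\le0$. For $n\ge0$ and $m\ge1$, split the first $n+m$ coordinates after the $n$th and define
\begin{equation}\label{eq:lambda}
A=\begin{pmatrix}A_{[11]}&0\\A_{[21]}&A_{[22]}\end{pmatrix},\qquad
J_{n,m}=A_{[21]}A_{[11]}^{-1},\qquad
\lambda_{n,m}=\lambda_{\min}\big(A_{[22]}A_{[22]}^\top\big).
\end{equation}
Then $J_{n,m}Z^n=\EE[Z_{n+1}^{n+m}|Z^n]$, and $A_{[22]}A_{[22]}^\top$ is the covariance of the prediction error. For a finite sequence $v$, let $\hat v(\omega)=\sum_tv_te^{-i\omega t}$.

\begin{lemma}\label{lem:basic}
(a) We have $A_{tt}\ge h_0$, and $\sum_{k\ge0}(A_{t,t-k}-h_k)^2\to0$ as $t\to\infty$.

(b) We have
\begin{equation}\label{eq:var}
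\lambda_{n,m}=\min\Big\{\oint|\hat v|^2S:\ v\in\RR^{n+m},\ \sum_{t>n}v_t^2=1\Big\}.
\end{equation}
This quantity is positive, lies in $[S_{\min},\sigma^2]$, and is nonincreasing in $n$ and in $m$. Moreover, $\lambda_{0,m}\to S_{\min}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

\section{Optimal expected length}
\label{sec:main}

The argument proceeds as follows. Lemma~\ref{lem:carry} shows that the past typically carries little energy into the future. Lemma~\ref{lem:drift} limits the growth of the posterior probability of the true message in terms of the energy spent. Lemma~\ref{lem:converse} combines them into a converse, and Lemma~\ref{lem:data} supplies the data code that attains it.

For a horizon $N$, a sequence $u$ and $0\le t\le N$, define the \emph{carry-over} vector
\begin{equation}
\ell_t(u)=\Big(\sum_{j\le t}A_{sj}u_j\Big)_{t<s\le N}.
\end{equation}
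In particular, $\ell_t(G)=\EE[Z_{t+1}^N|Z^t]$.

\begin{lemma}\label{lem:carry}
If $u_1,u_2,\dots$ are independent centered Gaussian variables with variances at most one, then $\EE[\max_{t\le N}\|\ell_t(u)\|^2]=o(N)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

Let $\pi_t(w)=\PP(W=w|\cF_t)$ and $\cE_t=\sum_{s\le t}X_s^2$. Call an encoder of length $N$ \emph{capped} if $\cE_N\le PN$ for every message, output sequence and value of $V$.

\begin{lemma}\label{lem:drift}
Fix $\epsilon>0$. With probability tending to one as $N\to\infty$, uniformly over $M$ and over capped encoders, the following hold for all $1\le t\le N$:
\begin{align}
\pi_t(W)&\le N^3\,\pi_{t-1}(W),\label{eq:jump}\\
K+\log\pi_t(W)&\le\cC(t,\cE_t)+\epsilon N.\label{eq:drift}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:drift}.
\end{IEEEproof}

At $t=N$ this gives a strong converse, of the kind known in sharper form for white noise~\cite{FoTa14}. What matters below is that~\eqref{eq:drift} holds at all times simultaneously and involves the energy actually spent, rather than its mean.

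Let $\cN(K,L)$ be the least value of $n+m$ over integers $n,m\ge1$ satisfying~\eqref{eq:balance}. It is finite. It tends to infinity with $L$, uniformly in $K$, because each $\lambda_{n,m}$ is positive.

\begin{lemma}\label{lem:converse}
Fix $\delta>0$. Consider a sequence of codes, with arbitrary message sizes, together with numbers $L\to\infty$ and integers $N\to\infty$ such that $P_e\le e^{-L}$ and $\PP(T\le N)\ge\delta$. Then $\cN(K,L)\le(1+o(1))N$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

To exploit the eigenvalue $\lambda_{n,m}$, the receiver must subtract the noise prediction $J_{n,m}Z^n$. It can only compute $J_{n,m}Y^n$, so the transmitter has to compensate for the difference $J_{n,m}X^n$. This must remain affordable on noise events far rarer than those on which the data phase fails. The next lemma makes it affordable always, with no loss of rate.

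\begin{lemma}\label{lem:data}
Let $0<r<C(p)$ and $\kappa,\eta>0$. For all large $n$, all $m\le\kappa n$ and all $M\le e^{nr}$, there is a deterministic feedback encoder and decoder of length $n$ with $M$ messages and error probability at most $\eta$, such that for every message and every noise realization
\begin{equation}
\|X^n\|^2\le np,\qquad \|J_{n,m}X^n\|^2\le\eta n .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:data}.
\end{IEEEproof}

These lemmas lead to the main result.

\begin{theorem}\label{th:main}
For every spectral density with $\oint\log S>-\infty$ and every $P>0$, under the constraint~\eqref{eq:power},
\begin{equation}
\lim_{L\to\infty}\ \sup_{M\ge2}\ \left|\frac{T^*(M,L)}{\cN(\log M,L)}-1\right|=0 .
\end{equation}
Deterministic codes attain this limit. Furthermore, along any sequence of codes with $P_e\le e^{-L}$ and $L\to\infty$, we have $\PP(T\le(1-\epsilon)\cN(K,L))\to0$ for each $\epsilon\in(0,1)$.
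\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\section{Evaluation of the error exponent}
\label{sec:eval}

The assumptions of Section~\ref{sec:model} remain in force, and we fix a rate $0<R<C(P)$. Let $L^*(N,R)$ be the supremum of $-\log P_e$ over codes with $M=\lceil e^{NR}\rceil$ and $\EE[T]\le N$. Theorem~\ref{th:main} reduces its asymptotics to those of $\lambda_{n,m}$. This eigenvalue problem takes the place of the Markov decision processes used in~\cite{CoYuTa09,AnWu17a} to evaluate $C_1$.

\begin{theorem}\label{th:exponent}
For $0<R<C(P)$ the reliability function exists and equals
\begin{equation}\label{eq:E}
E^*(R):=\lim_{N\to\infty}\frac{L^*(N,R)}{N}=\frac{2\big(P-C^{-1}(R)\big)}{S_{\min}},
\end{equation}
where the right side is $+\infty$ if $S_{\min}=0$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:eval}.
\end{IEEEproof}

When $S_{\min}>0$, an optimal code sends the data over almost the whole block at the least possible power. It then spends the savings on a short signal concentrated where the noise is weakest. The zero-rate limit $2P/S_{\min}$ plays the role of $C_1$. Since $C^{-1}$ is convex, the line $C_1(1-R/C(P))$ is here a \emph{lower} bound on $E^*(R)$.

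\subsection{Spectra with zeros}

Let $d>0$ be real. We say that $S$ has \emph{zeros of highest order $2d$} if there are a finite nonempty set $\Omega$ of frequencies modulo $2\pi$ and a constant $c_0>0$ such that
\begin{equation}\label{eq:zeros}
S(\omega)\ge c_0\dist(\omega,\Omega)^{2d},\qquad
s_\theta:=\lim_{\omega\to\theta}\frac{S(\omega)}{|\omega-\theta|^{2d}}\in(0,\infty]\ \text{ exists for each }\theta\in\Omega,
\end{equation}
and $s_*:=\min_\theta s_\theta$ is finite. Every rational spectral density either has this property or has $S_{\min}>0$.

For a function $\phi$ on the line, let $\hat\phi(\xi)=\int\phi(x)e^{-i\xi x}dx$ and $|\phi|_d^2=\frac1{2\pi}\int|\xi|^{2d}|\hat\phi(\xi)|^2d\xi$. Define
\begin{equation}\label{eq:mu}
\mu_d(\gamma)=\sup\Big\{\int_{1-\gamma}^1\phi^2:\ \phi\in C_c^\infty((0,1);\RR),\ |\phi|_d\le1\Big\},\qquad 0\le\gamma\le1 .
\end{equation}

\begin{lemma}\label{lem:eig}
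Suppose $S$ has zeros of highest order $2d$. If $N=n+m\to\infty$ and $m/N\to\gamma$, then $(N^{2d}\lambda_{n,m})^{-1}\to\mu_d(\gamma)/s_*<\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:eig}.
\end{IEEEproof}

For $n=0$, limits of this type are classical results on extreme Toeplitz eigenvalues~\cite{KaMuSz53,Pa61}.

\begin{theorem}\label{th:zeros}
If $S$ has zeros of highest order $2d$ and $0<R<C(P)$, then
\begin{equation}\label{eq:Ed}
\lim_{N\to\infty}\frac{L^*(N,R)}{N^{1+2d}}
=\frac2{s_*}\sup_{0\le\gamma<1}\mu_d(\gamma)\Big[P-(1-\gamma)\,C^{-1}\Big(\frac R{1-\gamma}\Big)\Big]\in(0,\infty).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:eval}.
\end{IEEEproof}

The confirmation now occupies a positive fraction $\gamma$ of the block, because a longer signal fits more closely into the spectral zero.

The gain in order requires variable length. To see this, take fixed-length codes of rate $R$ satisfying~\eqref{eq:power}, and choose $s$ with $C(P/s^2)<R$. Under the noise $sZ$ the constraint still holds, by absolute continuity. The error probability $P_e'$ is then bounded away from zero by the converse in~\cite{CoPo89}. The divergence of the law of $sZ^N$ from that of $Z^N$ is $\frac N2(s^2-1-\log s^2)$. Data processing gives $P_e'\log(1/P_e)\le\frac N2(s^2-1-\log s^2)+\log2$, so $-\log P_e=O(N)$.

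\subsection{A limit common to all spectra}

Zeros of infinite order give still faster decay, but never the doubly exponential decay of~\cite{ScKa66}.

\begin{theorem}\label{th:universal}
Let $0<R<C(P)$. For every $S$ with $\oint\log S>-\infty$, we have $\log L^*(N,R)=o(\sqrt N)$. For $S(\omega)=\exp(-|\omega|^{-a})$ with $0<a<1$, there is $c>0$ such that $\log L^*(N,R)\ge cN^{a/(1+a)}$ for all large $N$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:eval}.
\end{IEEEproof}

\section{Numerical results for moving-average noise}
\label{sec:example}

Let $Z_t=\xi_t-\alpha\xi_{t-1}$, where $\xi$ is standard white noise and $0\le\alpha\le1$. The capacity formula of~\cite{Ki06} reads $C^{-1}(R)=(e^{2R}-1)(1-\alpha e^{-R})^2$. For $\alpha<1$, Theorem~\ref{th:exponent} gives
\begin{equation}
E^*(R)=\frac{2}{(1-\alpha)^2}\Big[P-(e^{2R}-1)(1-\alpha e^{-R})^2\Big].
\end{equation}
This is strictly above the line joining its endpoints, since $C^{-1}(R)/R$ is strictly increasing.

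For $\alpha=1$, Theorem~\ref{th:zeros} applies with $d=s_*=1$ and $|\phi|_1^2=\int(\phi')^2$. The extremal function for~\eqref{eq:mu} solves $-\phi''=k^2 1_{[1-\gamma,1]}\phi$ with $\phi(0)=\phi(1)=0$. It is linear on $[0,1-\gamma]$ and proportional to $\sin k(1-x)$ on $[1-\gamma,1]$. Matching derivatives gives $\mu_1(\gamma)=k^{-2}$, where $k$ is the least positive root of $\tan(k\gamma)=-k(1-\gamma)$. Table~\ref{t:MA} lists some values.

\begin{table}[h]
\centering
\caption{Leading term of $-\log P_e$ for $P=1$ and $R=0.2$ nats (rounded)}
\label{t:MA}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$ & $0$ & $0.5$ & $0.9$ & $1$\\
\hline
$L^*(N,R)$ & $1.02\,N$ & $6.63\,N$ & $193\,N$ & $0.143\,N^3$\\
\hline
Fraction of time spent confirming & $0$ & $0$ & $0$ & $0.7$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

For stationary Gaussian noise with a log-integrable spectral density and an almost-sure power constraint, the energy balance~\eqref{eq:balance} describes the optimal tradeoff among message size, error probability and expected length to first order. It gives the reliability function when the spectrum is bounded away from zero, and the exact leading term of $-\log P_e$ for every rational spectrum, in terms of the feedback capacity. Second-order terms, amplitude constraints and noisy feedback are not addressed here.

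\appendices

\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:carry}}\label{app:basic}

\emph{Lemma~\ref{lem:basic}(a).} Extend $Z$ to all integer times, and let $\bar G_t$ be its normalized innovation with respect to the infinite past. The numbers $A_{tt}^2$ and $h_0^2$ are the one-step prediction-error variances given $t-1$ samples and given the whole past. Hence $A_{tt}\downarrow h_0$. Also $\EE[(A_{tt}G_t-h_0\bar G_t)^2]=A_{tt}^2-h_0^2$, so $G_t-\bar G_t\to0$ in mean square. For each $k$ it follows that $A_{t,t-k}=\EE[Z_tG_{t-k}]\to h_k$. The sequences $(A_{t,t-k})_k$ and $(h_k)_k$ both have norm $\sigma$, so the convergence holds in norm.

\emph{Lemma~\ref{lem:basic}(b).} We have $\oint|\hat v|^2S=\operatorname{Var}(\sum_tv_tZ_t)$. Minimizing over $v_1,\dots,v_n$ yields the conditional variance of $\sum_{t>n}v_tZ_t$ given $Z^n$, which proves~\eqref{eq:var}. Positivity holds because $A_{[22]}$ is invertible. The two bounds follow from Parseval's identity and from taking a coordinate vector. Adding a zero at either end of $v$ leaves $|\hat v|$ unchanged, which gives monotonicity. Finally, $\lambda_{0,m}=\lambda_{\min}(\Gamma_m)\to S_{\min}$ is standard~\cite{GrSz58}.

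\emph{Lemma~\ref{lem:carry}.} For each $s$, the sum $Q_{s,t}=\sum_{j\le t}A_{sj}u_j$ is a Gaussian martingale in $t$ with variance at most $\sigma^2$. For fixed $k$, separating the indices $s\le t+k$ from the rest gives
\[
\max_{t\le N}\|\ell_t(u)\|^2\le k\max_{s,t\le N}Q_{s,t}^2+\sum_{k<s\le N}\ \max_{t<s-k}Q_{s,t}^2 .
\]
The first term has mean $O(k\log N)$. By Doob's inequality and Lemma~\ref{lem:basic}(a), the second has mean at most
\[
4\sum_{s\le N}\sum_{j<s-k}A_{sj}^2=4N\sum_{i>k}h_i^2+o(N).
\]
Divide by $N$, let $N\to\infty$, and then let $k\to\infty$.

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

All estimates below are uniform in $M$ and in the capped encoder.

\emph{Step 1: one-step increments.} By Bayes' rule,
\[
\frac{\pi_t(W)}{\pi_{t-1}(W)}=\frac{p(Y_t|W,\cF_{t-1})}{p(Y_t|\cF_{t-1})},
\]
and the numerator is at most $1/(\sqrt{2\pi}h_0)$. A violation of~\eqref{eq:jump} forces the denominator to be $O(N^{-3})$. The probability that this happens with $|Y_t|\le N$ is $O(N^{-2})$. Since $|X_t|\le\sqrt{PN}$, the event $|Y_t|>N$ has exponentially small probability. A union bound proves~\eqref{eq:jump}.

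\emph{Step 2: reduction to one slope.} For $\nu>0$ let $c(\nu)=\sup_{p\ge0}(C(p)-\nu p)\in[0,\infty)$. Concavity and continuity give $\cC(t,e)=\inf_{\nu>0}(c(\nu)t+\nu e)$. By compactness, finitely many $\nu$ approximate this infimum to any prescribed accuracy on $[0,1]\times[0,P]$. By homogeneity, it suffices to show for fixed $\nu$ and $\epsilon$ that, with probability tending to one,
\begin{equation}\label{eq:slope}
K+\log\pi_t(W)\le c(\nu)t+\nu\cE_t+\epsilon N\qquad\text{for all }t\le N .
\end{equation}

\emph{Step 3: a block optimization.} Fix a block length $b$. Let $H$ be the $b\times b$ lower triangular matrix with entries $h_{i-j}$, and put $\delta_b=\sigma^2-\|H\|_F^2/b$. Then $\delta_b\to0$ as $b\to\infty$. Over $b\times b$ matrices $\Phi\succeq0$ and strictly lower triangular $B$, maximize
\begin{equation}
\tfrac12\log\det\Sigma-b\log h_0-\nu(\tr\Phi+\|B\|_F^2),\qquad \Sigma=\Phi+(B+H)(B+H)^\top .
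\end{equation}
The objective is continuous, since $\det\Sigma\ge h_0^{2b}$, and it tends to $-\infty$ at infinity. Fix a maximizer and call the maximum $\Upsilon$. We claim that
\begin{equation}\label{eq:Ups}
\Upsilon\le b\,(c(\nu)+\nu\delta_b).
\end{equation}

A superscript $\oplus$ will denote block-diagonal repetition, and $A^\circ$ the block-diagonal part of $A$. The blocks of $A^\circ$ converge to $H$ by Lemma~\ref{lem:basic}(a). Since every row of $A$ has norm $\sigma$, the sections of size $n$ satisfy
\begin{equation}\label{eq:frob}
\tfrac1n\|A-A^\circ\|_F^2\to\delta_b,\qquad \tfrac1n\|A-H^\oplus\|_F^2\to\delta_b .
\end{equation}
Consider the input $\Theta+(B^\oplus+A^\circ-A)A^{-1}Z$, where $\Theta$ is independent Gaussian with covariance $\Phi^\oplus$. Its feedback matrix is strictly lower triangular, so it is admissible in~\eqref{eq:CP}. Its power tends to $p+\delta_b$, where $p=(\tr\Phi+\|B\|_F^2)/b$. The output $\Theta+(B^\oplus+A^\circ)G$ has independent blocks whose covariances tend to $\Sigma$. Since $\det\Gamma_n=\prod_{t\le n}A_{tt}^2$, we obtain
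\[
\tfrac1{2b}\log\det\Sigma-\log h_0\le C(p+\delta_b)\le c(\nu)+\nu(p+\delta_b),
\]
which is~\eqref{eq:Ups}.

\emph{Step 4: a pointwise inequality.} The first-order conditions at the maximizer are
\begin{equation}\label{eq:KKT}
\tfrac12\Sigma^{-1}\preceq\nu I,\qquad
\tfrac12\tr(\Sigma^{-1}\Phi)=\nu\tr\Phi,\qquad
\Psi:=\Sigma^{-1}(B+H)-2\nu B\ \text{ is upper triangular}.
\end{equation}
By the first condition, $F(x,g)=\frac12(x+Hg)^\top\Sigma^{-1}(x+Hg)-\nu\|x\|^2$ is concave in $x$. Its gradient at $x=Bg$ is $\Psi g$. Thus, for all $x,g\in\RR^b$ and $y=x+Hg$,
\begin{equation}\label{eq:pointwise}
\tfrac12\log\det\Sigma-b\log h_0+\tfrac12y^\top\Sigma^{-1}y-\tfrac12\|g\|^2\le\nu\|x\|^2+x^\top\Psi g+\zeta(g),
\end{equation}
where
\[
\zeta(g)=\tfrac12\log\det\Sigma-b\log h_0-\tfrac12\|g\|^2+F(Bg,g)-g^\top B^\top\Psi g .
\]
For standard normal $g$, the second condition gives $\EE[F(Bg,g)]=b/2-\nu(\tr\Phi+\|B\|_F^2)$. The third gives $\tr(B^\top\Psi)=0$. Hence $\EE[\zeta(g)]=\Upsilon$.

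\emph{Step 5: summation.} Put $\varrho=(A-H^\oplus)G\in\RR^N$ and $\tilde X=X+\varrho$, so that $Y=\tilde X+H^\oplus G$. For $t=jb$, let $q(y^t)$ be the density of $j$ independent centered Gaussian blocks with covariance $\Sigma$. By Markov's inequality, outside an event of probability $1/N$ we have $q(Y^t)\le N^2p(Y^t|V)$ for all such $t\le N$. Also,
\[
M\pi_t(W)=\frac{p(Y^t|W,V)}{p(Y^t|V)},\qquad
p(Y^t|W,V)\le\prod_{s\le t}\frac{e^{-G_s^2/2}}{\sqrt{2\pi}h_0}.
\]
Applying~\eqref{eq:pointwise} to each block, indexed by $(i)$, gives
\begin{equation}\label{eq:sum}
K+\log\pi_t(W)\le2\log N+\nu\|\tilde X^t\|^2+\sum_{i\le j}\tilde X_{(i)}^\top\Psi G_{(i)}+\sum_{i\le j}\zeta(G_{(i)}).
\end{equation}

The last sum has i.i.d.\ terms of finite variance. By Kolmogorov's inequality it is $j\Upsilon+o(N)$ in probability, uniformly in $j$. For the middle sum, write $\tilde X_s=X'_s+(A_{ss}-h_0)G_s$, where $X'_s$ is a function of $(W,V,G^{s-1})$. Since $\Psi$ is upper triangular, the contribution of $X'$ is a martingale. Its variance is at most $\|\Psi\|^2\EE\|X'\|^2=O(N)$. The remaining contribution is at most $\|\Psi\|\,\|G^N\|\,(\sum_{s\le N}(A_{ss}-h_0)^2G_s^2)^{1/2}$, which has mean $o(N)$. So the middle sum is also $o(N)$ in probability, uniformly in $j$.

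Finally, $\|\tilde X^t\|^2\le\cE_t+2\sqrt{PN}\|\varrho\|+\|\varrho\|^2$. By~\eqref{eq:jump}, a time between two multiples of $b$ adds at most $3b\log N$. Using~\eqref{eq:Ups}, we conclude that with probability tending to one, for all $t\le N$,
\[
K+\log\pi_t(W)-c(\nu)t-\nu\cE_t\le\nu\big(\delta_bN+2\sqrt{PN}\|\varrho\|+\|\varrho\|^2\big)+\epsilon N/2 .
\]
By~\eqref{eq:frob}, $\EE\|\varrho\|^2=(\delta_b+o(1))N$. Markov's inequality then bounds the probability that~\eqref{eq:slope} fails by $4\nu(\delta_b+\sqrt{P\delta_b})/\epsilon+o(1)$. The event~\eqref{eq:slope} does not depend on $b$, so letting $b\to\infty$ completes the proof.

\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}

Fix $\epsilon>0$, and write $\PP_w$ for probability given $W=w$.

\emph{Step 1: capping.} Let the encoder send zero after time $T$, and also from the first time at which its total energy would exceed $PN$. Given any message and $V$, the output has an everywhere positive density. Hence~\eqref{eq:power} implies that, for almost every $(v,y^N)$ with $T\le N$, no message is affected by the cap up to time $T$. For $t\le N$, the law of $(W,V,Y^t)$ on $\{T=t\}$ is therefore unchanged.

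We work with this capped encoder. The disjoint events $\cD_w=\{T\le N,\hat W=w\}\in\cF_N$ satisfy
\begin{equation}\label{eq:erasure}
\PP(\cD_W)\ge\delta-e^{-L},\qquad \PP\Big(\bigcup_{w\ne W}\cD_w\Big)\le e^{-L}.
\end{equation}

\emph{Step 2: two messages.} For each $w$, the receiver can compute the inputs $X(w)$ that $w$ would have produced, their energy $\cE_t(w)$, and the implied innovations $G(w)=A^{-1}(Y-X(w))$. Note that $G(W)=G$. Call $w$ \emph{ready at time $t$} if
\begin{equation}
\cC(t,\cE_t(w))\ge K-2\epsilon N,\qquad \|\ell_t(G(w))\|\le\epsilon\sqrt N .
\end{equation}
This property is $\cF_t$-measurable. Define
\begin{equation}\label{eq:D}
D=\max\Big\{\frac{4(\sqrt{PN-e}+\epsilon\sqrt N)^2}{\lambda_{t,N-t}}:\ t\in\{0,\dots,N-1\},\ 0\le e\le PN,\ \cC(t,e)\ge K-2\epsilon N\Big\},
\end{equation}
with $D=0$ if the set is empty.

Suppose $w$ and $w'$ are both ready at a time $t<N$. Partition $A$ as in~\eqref{eq:lambda}, with $n=t$ and $m=N-t$. Then
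\[
\Delta:=G_{t+1}^N(w')-G_{t+1}^N(w)=A_{[22]}^{-1}\big[X_{t+1}^N(w)-X_{t+1}^N(w')+\ell_t(G(w))-\ell_t(G(w'))\big].
\]
Each coordinate $\Delta_s$ is $\cF_{s-1}$-measurable. Taking $e=\min(\cE_t(w),\cE_t(w'))$ and using the cap, we get $\|\Delta\|^2\le D$ for every future output.

The log-likelihood ratio of $w$ to $w'$ for $Y_{t+1}^N$ is $\Delta^\top G_{t+1}^N(w)+\frac12\|\Delta\|^2$. Under $\PP_w(\cdot|\cF_t)$, the first term has mean zero and variance at most $D$. Put $\Lambda_0=D/2+\sqrt{2D/\delta}$. Chebyshev's inequality and a change of measure give
\begin{equation}\label{eq:pair}
\PP_w(\cD_w|\cF_t)\le\delta/2+e^{\Lambda_0}\,\PP_{w'}(\cD_w|\cF_t).
\end{equation}
This also holds for $t=N$, when both conditional probabilities equal $1_{\cD_w}$.

\emph{Step 3: choosing the competitor.} We claim that
\begin{equation}\label{eq:claim}
\PP(\cD_W)\le\delta/2+e^{\Lambda_0-L}+o(1).
\end{equation}
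If $K\le2\epsilon N$, all messages are ready at time zero. Apply~\eqref{eq:pair} with $w'=w+1$ modulo $M$, average, and use~\eqref{eq:erasure}.

Now let $K>2\epsilon N$. Let $\tau_w$ be the first $t\le N$ with $\pi_t(w)\ge e^{-\epsilon N}$, or $\infty$ if there is none. Then $\tau_w\ge1$. Define the $\cF_t$-measurable set
\[
\cG_t=\{w:\ \tau_w=t,\ \ \pi_t(w)\le N^3e^{-\epsilon N},\ \ w\text{ is ready at time }t\}.
\]
The events $\{W\in\cG_t\}$ are disjoint. Since the $\cD_w$ are disjoint and $\cF_N$-measurable, $\PP(\cD_W,\tau_W=\infty)\le e^{-\epsilon N}$. By Lemmas~\ref{lem:carry} and~\ref{lem:drift}, the event that $\tau_W<\infty$ and $W\notin\cG_{\tau_W}$ has probability $o(1)$. Therefore
\[
\PP(\cD_W)\le o(1)+\sum_{t=1}^N\EE\Big[\sum_{w,w'\in\cG_t}\frac{\pi_t(w)\pi_t(w')}{\pi_t(\cG_t)}\,\PP_w(\cD_w|\cF_t)\Big],
\]
where the sum over $w'$ merely inserts a factor of one.

The terms with $w=w'$ total at most $N^4e^{-\epsilon N}=o(1)$. To the other terms apply~\eqref{eq:pair}, enlarge $\cD_w$ to $\bigcup_{u\ne w'}\cD_u$, and sum over $w$ first. Their total is at most
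\[
\frac\delta2\sum_t\PP(W\in\cG_t)+e^{\Lambda_0}\sum_t\PP\Big(W\in\cG_t,\ \bigcup_{u\ne W}\cD_u\Big)\le\frac\delta2+e^{\Lambda_0-L}.
\]
This proves~\eqref{eq:claim}.

\emph{Step 4: the energy balance.} From~\eqref{eq:erasure} and~\eqref{eq:claim} we get $L\le\Lambda_0+O(1)$, so $D\ge(2-o(1))L$. The maximizer $(t,e)$ in~\eqref{eq:D} therefore eventually satisfies
\[
\tfrac12L\lambda_{t,N-t}\le(1+o(1))(\sqrt{PN-e}+\epsilon\sqrt N)^2\le PN-e+\epsilon'N,\qquad \epsilon'=2\epsilon\sqrt P+2\epsilon^2 .
\]
Let $k=\lceil2\epsilon N/C(P)\rceil$ and $k'=\lceil\epsilon'N/P\rceil$, and put $n=t+k$ and $m=N-t+k'$. Superadditivity gives $\cC(n,e+Pk)\ge\cC(t,e)+kC(P)\ge K$, that is, $nC^{-1}(K/n)\le e+Pk$. Also $\lambda_{n,m}\le\lambda_{t,N-t}$. Hence $(n,m)$ satisfies~\eqref{eq:balance}, and $\cN(K,L)\le N+k+k'$. Since $\epsilon$ is arbitrary, the lemma follows.

\section{Proof of Lemma~\ref{lem:data}}\label{app:data}

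By~\eqref{eq:Kim} and the continuity of $C$, there are $f$ and $\beta$ with
\begin{equation}\label{eq:strict}
\tfrac12\oint\log(f+|1+\beta|^2)>r,\qquad \oint(f+|\beta|^2)S<p .
\end{equation}
We may take $f$ to be a strictly positive trigonometric polynomial. To see this, truncate $f$ from above, add a small positive constant, and pass to a Fej\'er mean. The first step preserves~\eqref{eq:strict} by monotone convergence, because $\log|1+\beta|^2$ is integrable. The last does so by bounded almost-everywhere convergence.

Draw independent codewords $\Theta(w)$ from the stationary Gaussian process with spectral density $f$. By the Fej\'er--Riesz theorem, this process is a finite moving average of white noise. Let $B_n$ be the strictly lower triangular Toeplitz matrix of $\beta$, and define the nominal whitened input
\[
U=\Theta(W)+B_nG^n .
\]
The transmitter can compute $U_t$ in time, since feedback reveals $Z^{t-1}$ and hence $G^{t-1}$.

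At time $t\le n$, the transmitter tests whether the vector $x=A(U_1,\dots,U_t,0,\dots,0)^\top\in\RR^{n+m}$ satisfies
\begin{equation}\label{eq:test}
\|x^n\|^2\le np,\qquad \|x_{n+1}^{n+m}\|^2\le\eta n .
\end{equation}
It sets $\bar U_t=U_t$ if this test and all earlier ones succeed, and $\bar U_t=0$ otherwise. It sends $X_t=\sum_{j\le t}A_{tj}\bar U_j$. Then $X^n=A_{[11]}\bar U$ and $J_{n,m}X^n=A_{[21]}\bar U$. Thus $(X^n,J_{n,m}X^n)$ is either zero or a vector that passed~\eqref{eq:test}, and both required bounds always hold.

We next show that all tests succeed with probability tending to one. The sequence $U$ is a fixed finite linear combination of sequences covered by Lemma~\ref{lem:carry}. With horizon $\lceil(1+\kappa)n\rceil$, that lemma gives $\max_{t\le n}\|\ell_t(U)\|^2=o(n)$ in probability. The vector tested at time $t$ obeys
\[
\|x_{n+1}^{n+m}\|\le\|\ell_t(U)\|,\qquad \|x^n\|^2\le\|A_{[11]}U\|^2+\|\ell_t(U)\|^2 .
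\]
After its first $\deg\beta$ entries, $U$ agrees with a stationary Gaussian process $U'$ whose spectral density $f+|\beta|^2$ is bounded. By Lemma~\ref{lem:basic}(a), $(AU)_t-\sum_{k\ge0}h_kU'_{t-k}\to0$ in mean square. The ergodic theorem now gives $\|A_{[11]}U\|^2/n\to\oint(f+|\beta|^2)S<p$ in probability, as needed.

When all tests succeed, the receiver obtains $A_{[11]}^{-1}Y^n=\Theta(W)+(I+B_n)G^n$. Denote the right side by $\tilde Y$. The covariance of $\tilde Y$ differs from the Toeplitz matrix of $f+|1+\beta|^2$ only in a corner of fixed size. Both matrices have their eigenvalues in a fixed compact subset of $(0,\infty)$, so their log-determinants differ by $O(1)$. Since $\det(I+B_n)=1$, Szeg\H{o}'s theorem~\cite{GrSz58} gives
\[
\tfrac1nI(\Theta(W);\tilde Y)\to\tfrac12\oint\log(f+|1+\beta|^2)>r .
\]
The information density $\imath$ of these jointly Gaussian vectors has variance equal to the sum of their squared canonical correlations, which is at most $n$. Threshold decoding from $\tilde Y$ has average error probability at most $\PP(\imath\le nr+\sqrt n)+e^{-\sqrt n}$, and this tends to zero. Adding the probability of a failed test and choosing a codebook no worse than the average proves the lemma.

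\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\emph{Converse.} Consider any sequence of codes with $P_e\le e^{-L}$ and $L\to\infty$, and put $N=\lfloor(1-\epsilon)\cN(K,L)\rfloor$. If $\PP(T\le N)$ stayed above some $\delta>0$ along a subsequence, Lemma~\ref{lem:converse} would be contradicted. Hence $\PP(T\le N)\to0$, and $\EE[T]\ge(1-\epsilon-o(1))\cN(K,L)$.

\emph{Achievability.} Take any sequence of pairs $(M,L)$ with $L\to\infty$, and fix $\epsilon\in(0,1)$. Let $(n,m)$ attain $N=\cN(K,L)$. It suffices to construct, along a subsequence, deterministic codes with $P_e\le e^{-L}$ and $\EE[T]\le(1+4\epsilon+o(1))N$. From~\eqref{eq:balance},
\begin{equation}\label{eq:sizes}
K\le NC(P),\qquad \lambda_{n,m}\le2PN/L .
\end{equation}

Transmission takes place in consecutive rounds $j=0,1,\dots$, and round $j$ uses only its own outputs. It begins with a data phase of length $n_j$, with input $\mathbf X$ and output $\mathbf Y$, which produces a tentative decision. A confirmation phase of length $m_j$ follows, with output $\mathbf Y'$.

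Write $J=J_{n_j,m_j}$ and $\lambda_j=\lambda_{n_j,m_j}$, and let $v$ be a unit eigenvector of the prediction-error covariance for $\lambda_j$. The confirmation input is $(v^\top J\mathbf X\pm a_j)v$, with the plus sign exactly when the tentative decision is correct. The receiver computes
\begin{equation}\label{eq:stat}
v^\top(\mathbf Y'-J\mathbf Y)=\pm a_j+\sqrt{\lambda_j}\,\Xi_j .
\end{equation}
Here $\Xi_j$ is a function of the noise in round $j$, and it is standard normal by stationarity. The receiver accepts the tentative decision and stops if~\eqref{eq:stat} exceeds a threshold. The rounds occupy fixed time slots, so we may define their outcomes whether or not they are reached. We use only union bounds, so dependence between rounds is immaterial.

\emph{Rounds $j\ge1$.} Let $n_j=m_j=cjN$, where $c\ge8$ is a large integer depending only on $S$ and $P$. Since $\tr\Gamma_{n_j}=n_j\sigma^2$, at least half the eigenvalues of $\Gamma_{n_j}$ are at most $2\sigma^2$. Intersect the span of their eigenvectors with $\{x:v^\top Jx=0\}$. The resulting subspace has dimension at least $n_j/2-1$.

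By a volume argument, the ball of radius $\sqrt{Pn_j}$ in this subspace contains at least $2^{n_j/2-1}$ points at mutual distance at least $\frac12\sqrt{Pn_j}$. For large $c$, \eqref{eq:sizes} allows us to choose $M$ of them as codewords. Nearest-neighbor decoding then errs with probability at most $M\exp(-Pn_j/(64\sigma^2))\le e^{-jN}$.

Take $a_j^2=Pm_j$ and threshold zero. The round uses energy at most $P(n_j+m_j)$. Since $\lambda_j\le\lambda_{n,m}$, \eqref{eq:sizes} bounds each of the two confirmation error probabilities by $e^{-cjL/4}\le e^{-2jL}$.

\emph{Round $0$.} Put $k=\lceil\epsilon N\rceil$, $n_0=n+k$, $m_0=m+k$ and $e_0=nC^{-1}(K/n)+Pk$. Superadditivity gives
\[
C(e_0/n_0)\ge K/n_0+kC(P)/n_0 .
\]
The ratio $e_0/n_0$ stays in a compact subset of $(0,\infty)$, and $k/n_0\ge\epsilon/2$. Along a subsequence, there are therefore constants $0<r<C(p)$ with $K\le n_0r$ and $n_0p\le e_0$. Use the code of Lemma~\ref{lem:data} with $\kappa=2/\epsilon$ and a small $\eta\le\epsilon/c$.

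Take $a_0=\frac12\sqrt{\lambda_0}(\sqrt{2L}+L^{1/4})$ and threshold $a_0-\sqrt{\lambda_0}L^{1/4}$. A wrong decision is accepted only if $\Xi_0\ge\sqrt{2L}$, which has probability at most $\frac12e^{-L}$. A correct decision is rejected only if $\Xi_0\le-L^{1/4}$, which has probability $o(1)$. By~\eqref{eq:sizes} and $n_0\le2N$, the confirmation energy is at most
\[
(a_0+\sqrt{\eta n_0})^2\le\tfrac12L\lambda_{n,m}+\big(2\sqrt{2P\eta}+2\eta+o(1)\big)N\le\tfrac12L\lambda_{n,m}+Pk,
\]
provided $\eta$ is small enough. By~\eqref{eq:balance}, the round uses energy at most $P(N+2k)$, which is $P$ times its length.

\emph{Performance.} The receiver stops only at the end of a round, so~\eqref{eq:power} holds. For large $L$,
\[
P_e\le\tfrac12e^{-L}+\sum_{j\ge1}e^{-2jL}\le e^{-L}.
\]
Round $j+1$ is used only if round $j$ ends in rejection. Hence
\[
\EE[T]\le N+2k+2cN(\eta+o(1))+\sum_{j\ge1}2c(j+1)N\big(e^{-jN}+e^{-2jL}\big)\le(1+4\epsilon+o(1))N .
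\]

\section{Proof of Lemma~\ref{lem:eig}}\label{app:eig}

\emph{Lower bound.} Both quadratic forms in~\eqref{eq:var} are real symmetric, so complex test vectors may be used. Choose $\theta$ with $s_\theta=s_*$ and a nonzero real $\phi\in C_c^\infty(0,1)$. Put $v_t=N^{-1/2}e^{i\theta t}\phi(t/N)$. By Poisson summation,
\[
\hat v(\omega)=\sqrt N\sum_{k\in\mathbb Z}\hat\phi\big(N(\omega-\theta+2\pi k)\big).
\]
Outside any fixed neighborhood of $\theta$, this is uniformly smaller than every power of $1/N$. Inside such a neighborhood, the same is true of the sum over $k\ne0$. Dominated convergence therefore gives $N^{2d}\oint|\hat v|^2S\to s_*|\phi|_d^2$, while $\sum_{t>n}|v_t|^2\to\int_{1-\gamma}^1\phi^2$. Hence $\liminf(N^{2d}\lambda_{n,m})^{-1}\ge\mu_d(\gamma)/s_*$.

\emph{Upper bound.} Scale the minimizer in~\eqref{eq:var} so that $N^{2d}\oint|\hat v|^2S=1$. Then $\sum_{t>n}v_t^2=(N^{2d}\lambda_{n,m})^{-1}$. By~\eqref{eq:zeros}, for every $a>0$,
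\begin{equation}\label{eq:tight}
\oint|\hat v|^2\,1\{\dist(\omega,\Omega)>a/N\}\le\frac1{c_0a^{2d}} .
\end{equation}
Since $|\hat v|^2\le N\|v\|^2$, the other frequencies contribute at most $|\Omega|a\|v\|^2/\pi$ to $\|v\|^2=\oint|\hat v|^2$. Taking $a=1/|\Omega|$ shows that $\|v\|$ is bounded. Together with the lower bound, this proves that $\mu_d(\gamma)$ is finite.

For $\theta\in\Omega$, consider the step function equal to $\sqrt Ne^{-i\theta t}v_t$ on $((t-1)/N,t/N]$. Its $L^2$ norm is $\|v\|$. Pass to a subsequence that realizes the upper limit and on which these functions converge weakly to $\phi_\theta\in L^2(0,1)$, for each $\theta$. Then
\[
N^{-1/2}\hat v(\theta+\xi/N)\to\hat\phi_\theta(\xi)
\]
pointwise and boundedly. The same holds for the truncated vector $(v_1,\dots,v_n)$, with $\phi_\theta1_{[0,1-\gamma]}$ in place of $\phi_\theta$. We obtain
\[
\limsup\|v\|^2\le\sum_\theta\int_0^1|\phi_\theta|^2,\qquad
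\liminf\sum_{t\le n}v_t^2\ge\sum_\theta\int_0^{1-\gamma}|\phi_\theta|^2,\qquad
s_*\sum_\theta|\phi_\theta|_d^2\le1 .
\]
The first inequality uses bounded convergence on $|\xi|\le a$, followed by~\eqref{eq:tight} with $a\to\infty$. The other two use Fatou's lemma on disjoint neighborhoods of the points of $\Omega$.

The inequality $\int_{1-\gamma}^1|\phi|^2\le\mu_d(\gamma)|\phi|_d^2$ extends to each $\phi_\theta$. Indeed, one can treat real and imaginary parts separately, shrink the support toward $1/2$ by a factor tending to one, and mollify. These operations converge in $L^2$ and increase $|\cdot|_d$ by at most a factor tending to one. Consequently
\[
\limsup\sum_{t>n}v_t^2\le\sum_\theta\int_{1-\gamma}^1|\phi_\theta|^2\le\mu_d(\gamma)/s_* .
\]

\section{Proofs of Theorems~\ref{th:exponent}, \ref{th:zeros} and~\ref{th:universal}}\label{app:eval}

Define
\[
\Lambda(N,K)=\max_{n,m\ge1,\ n+m=N}\ \frac{2\big(PN-nC^{-1}(K/n)\big)}{\lambda_{n,m}} .
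\]
Increasing $m$ preserves~\eqref{eq:balance}. Hence, for $L>0$, we have $\cN(K,L)\le N$ if and only if $L\le\Lambda(N,K)$. If $K/N$ tends to a limit below $C(P)$, the choice $m=1$ shows that $\Lambda(N,K)\to\infty$. Theorem~\ref{th:main} thus gives, for $K=\log\lceil e^{NR}\rceil$, small $\epsilon>0$ and large $N$,
\begin{equation}\label{eq:sandwich}
\Lambda(\lfloor(1-\epsilon)N\rfloor,K)\le L^*(N,R)\le\Lambda(\lceil(1+\epsilon)N\rceil,K).
\end{equation}
It remains to estimate $\Lambda(N,K)$ when $K/N\to R\in(0,C(P))$.

\emph{Theorem~\ref{th:exponent}.} Convexity gives $nC^{-1}(K/n)\ge NC^{-1}(K/N)$, and $\lambda_{n,m}\ge S_{\min}$. So $\limsup\Lambda/N$ is at most the right side of~\eqref{eq:E}. The choice $m=\lceil\sqrt N\rceil$ attains that value, because $\lambda_{n,m}\le\lambda_{0,m}\to S_{\min}$. Now let $\epsilon\to0$ in~\eqref{eq:sandwich} and use the continuity of $C^{-1}$.

\emph{Theorem~\ref{th:zeros}.} Taking $m/N\to\gamma$ and applying Lemma~\ref{lem:eig} shows that $\liminf\Lambda/N^{1+2d}$ is at least the right side of~\eqref{eq:Ed}. For the reverse inequality, a maximizing pair has a positive numerator, so $\cC(n,PN)\ge K$. Since $R>0$ and $\cC(0,P)=0$, this keeps $n/N$ bounded away from zero. Along a subsequence $m/N\to\gamma<1$, and Lemma~\ref{lem:eig} applies again.

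The expression in~\eqref{eq:Ed} is finite because $\mu_d\le\mu_d(1)<\infty$. It is positive because the bracket is positive for small $\gamma>0$. It is continuous in $R$, since locally only $\gamma$ in a compact subset of $[0,1)$ matter, and the bracket is uniformly continuous there. Let $\epsilon\to0$ in~\eqref{eq:sandwich}.

\emph{Theorem~\ref{th:universal}.} Let $H_m$ be the $m\times m$ lower triangular Toeplitz matrix of $h$, and write $1/h(z)=\sum_kq_kz^k$. The $m$-step prediction-error covariance given the infinite past is $H_mH_m^\top$. Further conditioning reduces covariance, so
\[
1/\lambda_{n,m}\le\|H_m^{-1}\|^2\le\Big(\sum_{k<N}|q_k|\Big)^2 .
\]
We bound $q_k$ by the classical estimate for outer functions. The function $\log|1/h|$ is the Poisson integral of $-\frac12\log S$. Given $\eta>0$, we can write $-\frac12\log S\le c_\eta+u$ with $c_\eta$ constant, $u\ge0$ and $\oint u\le\eta$. On the circle $|z|=\rho$ this gives $\log|1/h|\le c_\eta+2\eta/(1-\rho)$. Cauchy's estimate with $\rho=1-\sqrt{\eta/N}$ yields $\log|q_k|\le c_\eta+4\sqrt{\eta N}$ for $k<N$ and large $N$. Hence $\log\Lambda=o(\sqrt N)$, and~\eqref{eq:sandwich} proves the first assertion.

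For $S(\omega)=\exp(-|\omega|^{-a})$ we use a Dolph--Chebyshev window. Let $m=2k+1$ and $0<\delta<1$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Choose $v\in\RR^m$ with
\[
|\hat v(\omega)|=\Big|\mathsf T_k\Big(\frac{1+2\cos\omega-\cos\delta}{1+\cos\delta}\Big)\Big| .
\]
Then $|\hat v|\le1$ for $\delta\le|\omega|\le\pi$, and
\[
\sqrt m\,\|v\|\ge|\hat v(0)|=\mathsf T_k\big(1+2\tan^2(\delta/2)\big)\ge\tfrac12(1+\delta)^k .
\]
Since $S\le1$, it follows that $\lambda_{n,m}\le\lambda_{0,m}\le e^{-\delta^{-a}}+4m(1+\delta)^{-2k}$. With $\delta=m^{-1/(1+a)}$, this is at most $\exp(-\frac12m^{a/(1+a)})$ for large $m$. Take $m\sim\gamma N$, with $\gamma>0$ small enough that $(1-\gamma)C^{-1}(R/(1-\gamma))<P$. The lower bound in~\eqref{eq:sandwich} then gives the second assertion.

\begin{thebibliography}{99}

\bibitem{Bu76} M. V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Peredachi Inf.}, vol. 12, no. 4, 1976.

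\bibitem{YaIt79} H. Yamamoto and K. Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 6, 1979.

\bibitem{ScBa71} J. P. M. Schalkwijk and M. E. Barron, ``Sequential signaling under a peak power constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 17, no. 3, 1971.

\bibitem{BNRT09} P. Berlin, B. Nakibo\u{g}lu, B. Rimoldi, and E. Telatar, ``A simple converse of Burnashev's reliability function,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, 2009.

\bibitem{NaGa08} B. Nakibo\u{g}lu and R. G. Gallager, ``Error exponents for variable-length block codes with feedback and cost constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 3, 2008.

\bibitem{ScKa66} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback---I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, no. 2, 1966.

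\bibitem{GaNa10} R. G. Gallager and B. Nakibo\u{g}lu, ``Variations on a theme by Schalkwijk and Kailath,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 1, 2010.

\bibitem{Pi68} M. S. Pinsker, ``The probability of error in block transmission in a memoryless Gaussian channel with feedback,'' \emph{Probl. Peredachi Inf.}, vol. 4, no. 4, 1968.

\bibitem{PaDe19} K. Palacio-Baus and N. Devroye, ``Variable-length coding error exponents for the AWGN channel with noisy feedback at zero-rate,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{CoYuTa09} G. Como, S. Y\"uksel, and S. Tatikonda, ``The error exponent of variable-length codes over Markov channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 5, 2009.

\bibitem{AnWu17a} A. Anastasopoulos and J. Wu, ``Variable-length codes for channels with memory and feedback: error-exponent upper bounds,'' arXiv:1701.06678, 2017.

\bibitem{AnWu17b} A. Anastasopoulos and J. Wu, ``Variable-length codes for channels with memory and feedback: error-exponent lower bounds,'' arXiv:1701.06681, 2017.

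\bibitem{HeAnPr22} M. Heidari, A. Anastasopoulos, and S. S. Pradhan, ``Upper bounds on the feedback error exponent of channels with states and memory,'' arXiv:2202.09933, 2022.

\bibitem{CoPo89} T. M. Cover and S. Pombra, ``Gaussian feedback capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, 1989.

\bibitem{Ki06} Y.-H. Kim, ``Feedback capacity of the first-order moving average Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 7, 2006.

\bibitem{Ki10} Y.-H. Kim, ``Feedback capacity of stationary Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 1, 2010; arXiv:cs/0602091.

\bibitem{FaSa26} D. Fay and O. Sabag, ``Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk--Kailath scheme,'' arXiv:2609.12069, 2026.

\bibitem{SuXuHa26} J. Su, Y. Xu, and G. Han, ``Variational characterization of Gaussian feedback capacity: Approximation and attainment,'' arXiv:2609.15977, 2026.

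\bibitem{DeOs24} M. S. Derpich and J. {\O}stergaard, ``Comments on `Feedback capacity of stationary Gaussian channels','' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.

\bibitem{VaBoWu98} L. Vandenberghe, S. Boyd, and S.-P. Wu, ``Determinant maximization with linear matrix inequality constraints,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 19, no. 2, 1998.

\bibitem{FoTa14} S. L. Fong and V. Y. F. Tan, ``Asymptotic expansions for Gaussian channels with feedback under a peak power constraint,'' arXiv:1410.2390, 2014.

\bibitem{KaMuSz53} M. Kac, W. L. Murdock, and G. Szeg\H{o}, ``On the eigen-values of certain Hermitian forms,'' \emph{J. Rational Mech. Anal.}, vol. 2, 1953.

\bibitem{Pa61} S. V. Parter, ``Extreme eigenvalues of Toeplitz forms and applications to elliptic difference equations,'' \emph{Trans. Amer. Math. Soc.}, vol. 99, 1961.

\bibitem{GrSz58} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.

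\end{thebibliography}

\end{document}
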